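\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mrmT}{\mathrm{T}}

\begin{document}

\title[The intersection of past and future: a short proof]
{The intersection of past and future for purely nondeterministic stationary processes of maximal rank: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10; secondary 60G25, 30H10.}

\begin{abstract}
For a purely nondeterministic multivariate stationary process of maximal rank, Inoue, Kasahara and Pourahmadi proved that the intersection of past and future property, complete nondeterminism and two spectral conditions are equivalent. We derive all of these equivalences from one direct sum decomposition, obtained by division with remainder. Given the outer factors that occur in the statement, the analysis reduces to Jensen's inequality.
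\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $X(k)=(X_1(k),\dots,X_q(k))^{\mrmT}$, $k\in\Z$, be a {\em $q$-variate stationary process}, that is, a weakly stationary sequence of complex random column vectors with mean zero on a probability space $(\Omega,\mathcal{F},P)$. For an interval $I$ of integers, let $M_I^X$ be the closed linear span in $L^2(\Omega,\mathcal{F},P)$ of the variables $X_j(k)$ with $k\in I$ and $1\le j\le q$. We put $M:=M_{\Z}^X$, and $M_I^X:=\{0\}$ if $I$ is empty.

This note is about two properties of $\{X(k)\}$. One is the {\em intersection of past and future} property
\begin{equation}
M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X=M_{[-n,-1]}^X,\qquad n=1,2,\dots,
\tag{\rm IPF}
\end{equation}
under which finite predictors can be computed by projecting alternately onto an infinite past and an infinite future (\cite{I, IK, IKP2}). The other is Sarason's {\em complete nondeterminism} \cite{S},
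\begin{equation}
M_{(-\infty,-1]}^X\cap M_{[0,\infty)}^X=\{0\}.
\tag{\rm CND}
\end{equation}
For $q=1$, spectral descriptions of (CND) go back to Levinson and McKean \cite{LM} and Bloomfield et al.~\cite{BJH}, and its relation to (IPF) is given in \cite[Theorem 2.3]{IK}. For general $q$, Inoue, Kasahara and Pourahmadi \cite[Theorem 3.5]{IKP} treated purely nondeterministic processes of maximal rank. They showed that, for these, (IPF) is equivalent to (CND), to any single one of the equalities in (IPF), and to each of two conditions on the outer factors of the spectral density. We give a simpler proof of their theorem, with the same hypotheses and conclusion (see Theorem \ref{thm:main} below).

The proof in \cite{IKP} handles the implications separately. The step from (CND) to (IPF) rests on the closedness of a sum of subspaces. The converse rests on the linear independence of the $X_j(k)$, which is derived from the Wold representation. The spectral conditions are reached through the Beurling--Lax--Halmos Theorem. We use none of these three results. Each of the five conditions says that a certain function space $K_n$ equals the space $\Pi_n$ of row polynomials of degree less than $n$; only the choice of $n$ varies. Division by $z$ with remainder gives
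\[
K_n=\Pi_n\oplus z^nK_0,
\]
so the choice of $n$ does not matter. The density statement needed to identify $K_n$ is proved directly from the definition of an outer function, by changing one column of a matrix and applying Jensen's inequality to its determinant.

Several ingredients come from earlier work. The statement of Lemma \ref{lem:dense} is classical (see \cite{HL2, KK}, and \cite{EL} for an analytic proof), and the device of projecting a constant onto an invariant subspace is that of Helson and Lowdenslager \cite{HL1}. Lemma \ref{lem:model} is the usual Kolmogorov isometry, combined with the outer factors as in \cite[Lemma 2.2]{IKP}. Splitting off a finite part of the past is how (IPF) is deduced from (CND) in \cite[Theorem 2.3]{IK} and \cite[Theorem 3.1]{IKP}. The point here is that in the spectral domain the splitting is explicit and unique, and uniqueness gives the converse at the same time. Finally, division by $z$ is a familiar tool in the study of Toeplitz kernels (cf.\ Hayashi \cite{Ha}, Hitt \cite{Hi} and, for matrix symbols, Benhida et al.~\cite{BCD}).

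\section{Preliminaries}\label{sec:2}

Let $\C^{m\times n}$ denote the complex $m\times n$ matrices. For a matrix $A$, we use $A^{\mrmT}$ for its transpose, $\bar A$ for its complex conjugate, and $A^*$ for $\bar A^{\mrmT}$. A bar over a set of functions also means complex conjugation, never closure. The standard basis of $\C^{1\times q}$ is $e_1,\dots,e_q$. The symbol $\oplus$ denotes an algebraic direct sum, which need not be orthogonal.

Let $\D$ be the open unit disk, $\T$ its boundary, and $z$ the coordinate function. All integrals are over $\T$, with respect to normalized Lebesgue measure $\sigma$. We write $L_p$ and $H_p$ for the Lebesgue and Hardy classes, and $L_p^{m\times n}$ and $H_p^{m\times n}$ for the matrices with entries in them. Hardy functions on $\D$ are identified with their boundary values. Thus, for $p\ge1$, a function $f\in L_p$ is in $H_p$ exactly when $\int z^mf\,d\sigma=0$ for all $m\ge1$, and then $f(0)=\int f\,d\sigma$.

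We give $L_2^{1\times q}$ the inner product $\int fg^*d\sigma$, with norm $\Vert\cdot\Vert$, and put
\[
H:=H_2^{1\times q}.
\]
The space $\Pi$ of polynomials in $z$ with coefficients in $\C^{1\times q}$ is dense in $H$. Let $\Pi_n$ consist of those of degree less than $n$, so that $\Pi_0=\{0\}$ and $\Pi_1=\C^{1\times q}$.

{\em Jensen's inequality} states that if $p>0$, $f\in H_p$ and $f\not\equiv0$, then $\log|f|\in L_1$ and $\log|f(0)|\le\int\log|f|\,d\sigma$ (see Rudin \cite[Theorem 17.17]{Ru}). If $G\in H_1^{q\times q}$, then $\det G\in H_{1/q}$ by H\"older's inequality. Hence, provided $\det G\not\equiv0$, the function $\log|\det G|$ is integrable and
\begin{equation}
\log|\det G(0)|\le\int\log|\det G|\,d\sigma.
\label{eq:jensen}
\end{equation}
A function $g\in H_2^{q\times q}$ is {\em outer} if $\det g\not\equiv0$ and equality holds in (\ref{eq:jensen}) for $G=g$. In that case $g(0)$ is invertible, $g$ is invertible a.e.\ on $\T$, and $g^{\mrmT}$ is outer as well.

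\begin{lemma}\label{lem:dense}
If $g\in H_2^{q\times q}$ is outer, then $\Pi g$ is dense in $H$.
\end{lemma}

\begin{proof}
Let $N$ be the closure of $\Pi g$ in $H$. Since $zN\subset N$, it is enough to show that $N$ contains each $e_j$. Fix $j$, and let $u=(u_1,\dots,u_q)$ be the orthogonal projection of $e_j$ onto $N$. The rows of $z^mg$ lie in $N$ for $m\ge0$, so
\[
\int z^m g\,(u-e_j)^*\,d\sigma=0,\qquad m=0,1,2,\dots.
\]
This says that the integrable column $gu^*-ge_j^*$ belongs to $H_1^{q\times1}$ and vanishes at the origin. Form $G$ from $g$ by replacing its $j$-th column $ge_j^*$ with $gu^*=\sum_i\bar u_i\,ge_i^*$. Then
\[
G\in H_1^{q\times q},\qquad G(0)=g(0),\qquad \det G=\bar u_j\det g\quad\mbox{a.e.\ on $\T$}.
\]
Subtracting from (\ref{eq:jensen}) the corresponding equality for $g$, we get $\int\log|u_j|\,d\sigma\ge0$. By the inequality $\log t\le t-1$ and the Pythagorean theorem,
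\[
0\le\int\log|u_j|^2\,d\sigma\le\Vert u\Vert^2-1=-\Vert e_j-u\Vert^2.
\]
Hence $e_j=u\in N$.
\end{proof}

A {\em spectral density} of $\{X(k)\}$ is a nonnegative Hermitian $w\in L_1^{q\times q}$ such that
\begin{equation}
E[X(k)X(l)^*]=\int z^{-(k-l)}w\,d\sigma,\qquad k,l\in\Z.
\label{eq:density}
\end{equation}
The process has {\em maximal rank} if it has a spectral density with $\det w>0$ a.e., and it is {\em purely nondeterministic} if $\bigcap_{n\in\Z}M_{(-\infty,n]}^X=\{0\}$. The hypothesis of \cite[Theorem 3.5]{IKP} is
\begin{equation}
\mbox{$\{X(k)\}$ is purely nondeterministic and has maximal rank.}
\tag{\rm A}
\end{equation}
Under (A), there are outer functions $h,h_{\sharp}\in H_2^{q\times q}$ with
\begin{equation}
w=hh^*=h_{\sharp}^*h_{\sharp}\quad\mbox{a.e.\ on $\T$}
\label{eq:factor}
\end{equation}
(see Rozanov \cite[Chapter II]{R} and \cite[Theorem 11]{HL2}; $h_{\sharp}^{\mrmT}$ is obtained by factoring $w^{\mrmT}$). The spectral conditions of the theorem are stated in terms of these factors. We fix any such pair and define the following spaces of row-valued functions on $\T$:
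\begin{equation}
K_n:=\left\{z^{n-1}\,\overline{H}\,(h_{\sharp}^*)^{-1}\right\}\cap\left\{Hh^{-1}\right\},\qquad n=0,1,2,\dots.
\label{eq:K}
\end{equation}

Let $L(w)$ be the space of measurable $f:\T\to\C^{1\times q}$ with $\int fwf^*d\sigma<\infty$, with inner product $\int fwg^*d\sigma$. By (\ref{eq:factor}), for every $n$, both
\begin{equation}
f\mapsto fh\qquad\mbox{and}\qquad f\mapsto z^{n-1}\,\overline{fh_{\sharp}^*}=z^{n-1}\bar fh_{\sharp}^{\mrmT}
\label{eq:maps}
\end{equation}
are distance-preserving bijections of $L(w)$ onto $L_2^{1\times q}$. In particular, $L(w)$ is complete.

\begin{lemma}\label{lem:model}
Under {\rm (A)}, there is a linear isometry $V:M\to L(w)$ such that
\[
V\left(M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X\right)=K_n,\qquad
V\left(M_{[-n,-1]}^X\right)=\Pi_n,\qquad n=0,1,2,\dots.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:density}), the assignment $X_j(k)\mapsto z^{-k-1}e_j$ preserves inner products, so it extends to a linear isometry $V:M\to L(w)$. This isometry maps $M_{[-n,-1]}^X$ onto $\Pi_n$. It maps $M_{(-\infty,-1]}^X$ and $M_{[-n,\infty)}^X$ onto the closures in $L(w)$ of $\Pi$ and $z^{n-1}\overline{\Pi}$, respectively.

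The first map in (\ref{eq:maps}) takes $\Pi$ to $\Pi h$, and the second takes $z^{n-1}\overline{\Pi}$ to $\Pi h_{\sharp}^{\mrmT}$. Both images are dense in $H$ by Lemma \ref{lem:dense}. The two closures are therefore the preimages of $H$ under these maps, namely $Hh^{-1}$ and $z^{n-1}\overline{H}(h_{\sharp}^*)^{-1}$. Since $V$ is injective, it preserves intersections, and the lemma follows.
\end{proof}

\section{The past and future}\label{sec:3}

The next lemma is division with remainder in the spaces $K_n$.

\begin{lemma}\label{lem:division}
Under {\rm (A)}, we have $K_n=\Pi_n\oplus z^nK_0$ for $n=0,1,2,\dots$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial, so by induction it is enough to prove
\begin{equation}
K_{n+1}=\C^{1\times q}\oplus zK_n,\qquad n\ge0.
\label{eq:step}
\end{equation}
With $F:=z^n\overline{H}(h_{\sharp}^*)^{-1}$, definition (\ref{eq:K}) gives
\[
K_{n+1}=F\cap Hh^{-1},\qquad zK_n=F\cap zHh^{-1}.
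\]
Thus $K_{n+1}$ contains $zK_n$. It also contains every $a\in\C^{1\times q}$, because $z^{-n}ah_{\sharp}^*\in\overline{H}$ and $ah\in H$.

Now let $f=gh^{-1}\in K_{n+1}$, where $g\in H$, and let $a\in\C^{1\times q}$. The function $f-a=(g-ah)h^{-1}$ lies in $F$. So it lies in $zK_n$ if and only if $g-ah\in zH$, that is, if and only if $g(0)=ah(0)$. Since $h(0)$ is invertible, exactly one $a$ has this property. This proves (\ref{eq:step}).
\end{proof}

We can now read off the theorem of Inoue, Kasahara and Pourahmadi.

\begin{theorem}[{\cite[Theorem 3.5]{IKP}}]\label{thm:main}
Let $\{X(k)\}$ be a $q$-variate stationary process satisfying {\rm (A)}, and let $h,h_{\sharp}\in H_2^{q\times q}$ be outer functions satisfying {\rm (\ref{eq:factor})}. Then these statements are equivalent:
\begin{enumerate}
\item $\bigl\{z^{-1}\,\overline{H_2^{1\times q}}\,(h_{\sharp}^*)^{-1}\bigr\}\cap\bigl\{H_2^{1\times q}\,h^{-1}\bigr\}=\{0\}$.
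\item $\bigl\{\overline{H_2^{1\times q}}\,(h_{\sharp}^*)^{-1}\bigr\}\cap\bigl\{H_2^{1\times q}\,h^{-1}\bigr\}=\C^{1\times q}$.
\item $\{X(k)\}$ satisfies {\rm (CND)}.
\item $M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X=M_{[-n,-1]}^X$ for at least one $n\ge1$.
\item $\{X(k)\}$ satisfies {\rm (IPF)}.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:K}), statements (1) and (2) are the equality $K_n=\Pi_n$ for $n=0$ and $n=1$, respectively. By Lemma \ref{lem:model}, statements (3), (4) and (5) are the same equality for $n=0$, for some $n\ge1$, and for all $n\ge1$, respectively. By Lemma \ref{lem:division}, for each $n\ge0$ this equality holds if and only if $K_0=\{0\}$.
\end{proof}

The same decomposition measures the failure of (IPF) when (CND) does not hold.

\begin{corollary}\label{cor:dim}
Under {\rm (A)}, for every $n\ge1$,
\[
\dim\left(M_{(-\infty,-1]}^X\cap M_{[-n,\infty)}^X\right)
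=nq+\dim\left(M_{(-\infty,-1]}^X\cap M_{[0,\infty)}^X\right),
\]
where both sides may be infinite.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:model}, the two intersections are isomorphic to $K_n$ and $K_0$. Since $\dim\Pi_n=nq$, Lemma \ref{lem:division} gives the formula.
\end{proof}

\begin{thebibliography}{IKP2}

\bibitem[BCD]{BCD}
C. Benhida, M. C. C\^amara and C. Diogo,
{\em Some properties of the kernel and the cokernel of Toeplitz operators with matrix symbols},
Linear Algebra Appl. {\bf 432} (2010), 307--317.

\bibitem[BJH]{BJH}
P. Bloomfield, N. P. Jewell and E. Hayashi,
{\em Characterizations of completely nondeterministic stochastic processes},
Pacific J. Math. {\bf 107} (1983), 307--317.

\bibitem[EL]{EL}
L. Ephremidze and E. Lagvilava,
{\em Remark on outer analytic matrix-functions},
Proc. A. Razmadze Math. Inst. {\bf 152} (2010), 29--32.

\bibitem[Ha]{Ha}
E. Hayashi,
{\em The kernel of a Toeplitz operator},
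Integral Equations Operator Theory {\bf 9} (1986), 588--591.

\bibitem[HL1]{HL1}
H. Helson and D. Lowdenslager,
{\em Prediction theory and Fourier series in several variables},
Acta Math. {\bf 99} (1958), 165--202.

\bibitem[HL2]{HL2}
H. Helson and D. Lowdenslager,
{\em Prediction theory and Fourier series in several variables II},
Acta Math. {\bf 106} (1961), 175--213.

\bibitem[Hi]{Hi}
D. Hitt,
{\em Invariant subspaces of $H^2$ of an annulus},
Pacific J. Math. {\bf 134} (1988), 101--120.

\bibitem[I]{I}
A. Inoue,
{\em Asymptotics for the partial autocorrelation function of a stationary process},
J. Anal. Math. {\bf 81} (2000), 65--109.

\bibitem[IK]{IK}
A. Inoue and Y. Kasahara,
{\em Explicit representation of finite predictor coefficients and its applications},
Ann. Statist. {\bf 34} (2006), 973--993.

\bibitem[IKP1]{IKP}
A. Inoue, Y. Kasahara and M. Pourahmadi,
{\em The intersection of past and future for multivariate stationary processes},
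Proc. Amer. Math. Soc. {\bf 144} (2016), 1779--1786; arXiv:1501.00625.

\bibitem[IKP2]{IKP2}
A. Inoue, Y. Kasahara and M. Pourahmadi,
{\em Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes},
Bernoulli {\bf 24} (2018), 1202--1232.

\bibitem[KK]{KK}
V. E. Katsnelson and B. Kirstein,
{\em On the theory of matrix-valued functions belonging to the Smirnov class},
Topics in interpolation theory (Leipzig, 1994), Oper. Theory Adv. Appl. {\bf 95}, Birkh\"auser, Basel, 1997, 299--350.

\bibitem[LM]{LM}
N. Levinson and H. P. McKean,
{\em Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise},
Acta Math. {\bf 112} (1964), 99--143.

\bibitem[Ro]{R}
Y. A. Rozanov,
{\em Stationary Random Processes},
Holden-Day, San Francisco, 1967.

\bibitem[Ru]{Ru}
W. Rudin,
{\em Real and Complex Analysis}, 3rd ed.,
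McGraw-Hill, New York, 1987.

\bibitem[S]{S}
D. Sarason,
{\em Function Theory on the Unit Circle},
lecture notes, Virginia Polytechnic Institute and State University, 1978.

\end{thebibliography}

\end{document}
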